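# Exact Approximation Thresholds for Demand-Constrained Pricing under Nested Logit and Block GEV Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller prices substitutable products to maximize expected profit, subject to convex constraints on the demands. Customers follow a generalized extreme value (GEV) model whose price sensitivities differ by a factor of at most $\kappa$. We work mainly with *block GEV* models, in which products may be cross-nested but the no-purchase alternative may not. They include every GEV model with a separate no-purchase alternative and every nested logit (NL) model, of any depth.

For these models and every $\kappa$, we construct a concave upper bound on the profit. If zero demand is feasible, maximizing the bound and scaling down the demands earns at least the fraction
$$\rho(\kappa)=\tau e^{1-\tau},\qquad \tau=\frac{\ln\kappa}{\kappa-1},$$
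of the optimal profit. This is 94.2% when $\kappa=2$.

With utilities linear in price, rational linear constraints and efficiently computable generating functions, the method runs in polynomial time, up to an arbitrarily small additive error. For every rational $\kappa>1$, it is NP-hard to guarantee any larger constant fraction. In the same setting we find the exact threshold for NL models with scale parameters at most $\mu$. We also show that Keller's (2013) claim that the NL profit is concave whenever $\kappa\le 2$ is false.

## 1 Introduction

A seller offers $n$ differentiated substitutable products. Let $z_i$ be the price of product $i$, net of cost, and let $p_i$ be the probability that a customer buys it. Under a GEV model, price vectors correspond one-to-one to points of
$$\Delta=\Big\{\mathbf p\in\mathbb R^n:\ \mathbf p>\mathbf 0,\ \ p_0\triangleq 1-\sum_{i=1}^n p_i>0\Big\}.$$
The pricing problem can therefore be written over the demands:
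$$\Pi^*=\sup_{\mathbf p\in\mathcal P\cap\Delta}\Big\{\Pi(\mathbf p)=\sum_{i=1}^n p_iz_i(\mathbf p)\Big\}.\tag{1.1}$$
Here $\mathcal P$ is a convex set that meets $\Delta$. It may represent capacities, sales-mix requirements or sales targets.

Keller [11] studied how far the price sensitivities can differ before (1.1) becomes intractable. His Theorem 4.16 concerns unconstrained GEV pricing when the ratio between sensitivities is below two. It states that the Hessian of a transformed objective is a negative definite matrix plus two correction terms. The corrections are not bounded, so this "almost-concavity" gives no guarantee on the profit. His Theorem 3.5 claims exact concavity for NL models when the ratio is at most two.

We prove a quantitative form of almost-concavity. It holds for every ratio, allows constraints, and has the best possible constant.

### 1.1 Contributions

Table 1.1 summarizes the guarantees. We write $\sigma=\ln(1/\rho)$ and $\bar R=\sup_{\mathcal P\cap\Delta}\sum_i p_i/b_i$, where $b_i$ is the price sensitivity of product $i$.

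| Model | Feasible region | Profit guaranteed | NP-hard to improve the constant under |
|---|---|---|---|
| Block GEV | Convex, contains $\mathbf 0$ | $\rho(\kappa)\,\Pi^*$ | Homogeneous linear constraints |
| Block GEV | Convex | $\Pi^*-\sigma(\kappa)\bar R$ | Capacity constraints |
| NL, scales at most $\mu$ | Convex, contains $\mathbf 0$ | $\rho(\kappa,\mu)\,\Pi^*$ | Homogeneous linear constraints |
| NL, scales at most $\mu$ | Convex | $\Pi^*-\sigma(\kappa,\mu)\bar R$ | Capacity constraints |

*Table 1.1: Guarantees for linear utilities, up to an arbitrarily small additive error. The hardness results are for fixed rational parameters with $\sigma>0$.*

**Under block GEV models, the profit lies within an explicit, dimension-free distance of a concave function** (Theorem 6.2). Utilities may be nonlinear in price, as long as their slopes within each block stay within a factor of $\kappa$. For $\kappa=1.5,\,2,\,3,\,5$ and $10$, the fraction $\rho(\kappa)$ exceeds $0.979$, $0.942$, $0.862$, $0.731$ and $0.538$, respectively.

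**For NL models with linear utilities, we obtain the sharp constant as a function of both $\kappa$ and the largest scale parameter $\mu$** (Theorem 7.2). The tree may have any depth, and the no-purchase alternative may be any leaf. The analysis also gives counterexamples to Theorem 3.5 and Corollary 3.6 of [11] (Proposition 7.3).

**For linear utilities and linear constraints, these constants are the exact limits of polynomial-time approximation, unless P = NP** (Theorems 8.1 and 9.1). The algorithm needs efficiently computable generating functions. The hard instances have only two products per nest.

GEV models with a cross-nested no-purchase alternative are also allowed in [11]. For them we prove only an additive bound with a second error term (Proposition 6.5), and we do not claim that it is sharp.

## 2 The Family of Block GEV Models

Subscripts on a generating function denote partial derivatives, and $\mathbf e_i$ is the $i$th unit vector.

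**Definition 2.1.** A *generating function* is a continuous function $H:\mathbb R_+^N\to\mathbb R_+$ that is homogeneous of degree one and has $H(\mathbf e_i)>0$ for all $i$. On the positive orthant, it is twice continuously differentiable, with $H_i>0$ and with $H_{ij}\le0$ for $i\ne j$.

GEV generating functions also satisfy higher-order sign conditions, which we do not need. Any other degree of homogeneity reduces to degree one when the attractions are raised to a common power. This leaves the ratios between sensitivities unchanged.

Product $i$ has attraction $y_i=f_i(z_i)>0$, and the no-purchase alternative has attraction $y_0=1$. Given a generating function $G$ of these $n+1$ variables, the demands are $p_i=y_iG_i(\mathbf y)/G(\mathbf y)$. The model has *linear utilities* if $f_i(z)=e^{d_i-b_iz}$ with $b_i>0$.

**Assumption 2.2 (Block GEV model).** The products are partitioned into blocks $N_1,\dots,N_K$. Block $k$ has an arbitrary generating function $H^k$ and a scale $\nu_k$, where $\nu_1\ge\dots\ge\nu_K\ge1$. We have $G=G^{(K)}$, where
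$$G^{(0)}=y_0,\qquad G^{(k)}=\Big[\big(G^{(k-1)}\big)^{\nu_k}+H^k\big((y_i^{\nu_k})_{i\in N_k}\big)\Big]^{1/\nu_k}.$$

**Assumption 2.3 (Sensitivity ratio $\kappa$).** For each block $k$ there is a $\beta_k>0$ such that
$$\beta_k\le\frac{\ln f_i(z)-\ln f_i(z')}{z'-z}\le\kappa\beta_k\qquad\text{for all } i\in N_k \text{ and } z\ne z'.$$

Each $f_i$ is then a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. With linear utilities, the assumption says that $b_i/b_j\le\kappa$ within each block. Sensitivities in different blocks are unrelated.

**Example 2.4.** Taking $K=1$ and $\nu_1=1$ gives $G=y_0+H(y_1,\dots,y_n)$. This is the GEV family studied in [15, 21]. It includes cross-nested, paired combinatorial and network GEV models over the products.

**Example 2.5.** An *NL model with scales at most $\mu$* is given by a rooted tree whose leaves are the $n+1$ alternatives. Each internal node $v$ has a scale $\mu_v\in[1,\mu]$, and the scales do not decrease away from the root. Leaf $i$ has value $y_i$. An internal node $v$ has as its value the $\mu_v$-norm of its children's values, and $G$ is the value of the root.

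Such a model satisfies Assumption 2.2. The blocks are the subtrees that hang off the path from leaf $0$ to the root, listed from the bottom up. The number $\nu_k$ is the scale of the node from which subtree $k$ hangs. The function $H^k$ is the NL function of that subtree with scales $\mu_v/\nu_k\in[1,\mu]$. We always use these blocks for NL models.

## 3 Literature Review: Pricing with Unequal Price Sensitivities

Under the multinomial logit (MNL) model, the profit is concave in the demands for arbitrary sensitivities. Keller, Levi and Perakis [12] prove concavity for attraction models under a curvature condition. Li and Huh [13] prove it for NL models with one sensitivity per nest.

The closest earlier result is due to Zhang, Rusmevichientong and Topaloglu [21]. They prove concavity for every GEV model with a separate no-purchase alternative, provided the sensitivities are equal within each additively separable group of products. This is the case $\kappa=1$, $\nu_k=1$ of Theorem 6.2. Mai and Jaillet [15] study robust pricing under the same homogeneity assumptions.

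Gallego and Wang [7] show that unequal sensitivities can give the NL profit several local maxima, and they give conditions that exclude this. Li and Webster [14] give uniqueness conditions for the paired combinatorial logit model. Rayfield, Rusmevichientong and Topaloglu [18] give an approximation scheme for NL pricing with bounds on individual prices.

Pham and Mai [16, 17] treat coupled constraints under generalized nested logit and NL models by global optimization. The complexity bound in [17] is exponential in the number of nests. For general demand models, Gallego and Berbeglia [6] bound the loss from pricing along a single direction in terms of the spread of optimal prices. To our knowledge, the best polynomial-time guarantee for (1.1) in terms of $\kappa$ had not been determined.

Several of our tools are borrowed.

- The upper bound combines the perspective formulation of [12] with a concave envelope of each revenue curve. For linear utilities, its inner problem is a program of the Eisenberg–Gale type [5].
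- The number $1/\rho(\kappa)$ is Specht's ratio, the best constant in the reverse arithmetic–geometric mean inequality [20].
- The inversion formulas extend familiar ones for NL models [3], [11, Lemma 3.1].
- Bellare and Rogaway [2] derived the hardness of nonconvex optimization over polytopes from two-prover proof systems. Encoding labels by linear functions on a cube, with consistency imposed by linear equations, follows [4, 10].

## 4 Outline of the Proofs

Section 5 inverts the demand function one block at a time. The rest of the model affects a block only through one scalar, which is concave in the demands.

Section 6 obtains the upper bound by letting the gradient of $H^k$ range freely over a convex set. One affine inequality (Lemma 6.1) shows that this freedom is worth no more than multiplying every attraction in the block by $\rho(\kappa)$. Scaling the demands by $\rho(\kappa)$ raises the prices at least that much.

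Section 7 confines the nonconcavity of the NL profit to one function of one variable, which we replace by its convex envelope. Section 8 treats computation. Section 9 gives a reduction in which either every nest can sit where this function meets its envelope, or almost every nest must sit near the point where the two are furthest apart.

## 5 Inverting the Demand Function

For a generating function $H$, define the compact convex set
$$\mathcal U(H)=\{\mathbf u\ge\mathbf 0:\ \mathbf u^\top\mathbf Y\le H(\mathbf Y)\ \text{ for all }\mathbf Y\ge\mathbf 0\}.$$
The next lemma collects standard facts. The invertibility statement also appears in [11, Theorem 4.9].

**Lemma 5.1.** *A generating function $H$ is convex, and $\nabla H(\mathbf Y)\in\mathcal U(H)$ for all $\mathbf Y>\mathbf 0$. For each $\mathbf q>\mathbf 0$, the system $Y_iH_i(\mathbf Y)=q_i$ has a unique positive solution $\mathbf Y(\mathbf q)$, which minimizes $H(\mathbf Y)-\sum_iq_i\ln Y_i$. For $t>0$,*
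$$\mathbf Y(t\mathbf q)=t\mathbf Y(\mathbf q),\qquad H(\mathbf Y(\mathbf q))=\sum_jq_j,\qquad q_i\le Y_i(\mathbf q)H(\mathbf e_i)\le\sum_jq_j.$$

*Proof.* Euler's theorem gives $\sum_jH_{ij}Y_j=0$. Hence, for any vector $\mathbf a$,
$$\sum_{i,j}H_{ij}Y_iY_ja_ia_j=-\sum_{i<j}H_{ij}Y_iY_j(a_i-a_j)^2\ge0,$$
and $H$ is convex. The gradient inequality and Euler's theorem give $\nabla H(\mathbf Y)^\top\mathbf Y'\le H(\mathbf Y')$. In particular, $H_i\le H(\mathbf e_i)$.

Monotonicity gives $H(\mathbf Y)\ge Y_iH(\mathbf e_i)$. The strictly convex function $H(\mathbf Y)-\sum_iq_i\ln Y_i$ therefore has compact level sets in the positive orthant. Its unique minimizer is its only stationary point, and the stationarity conditions are the stated system. The displayed relations follow from homogeneity, Euler's theorem and the two bounds involving $H(\mathbf e_i)$. ∎

Apply the lemma to $G$ with $\mathbf q=(p_0,\mathbf p)$, and rescale the solution so that $y_0=1$. This gives the bijection between prices and $\Delta$ used in (1.1).

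Let $\mathbf p^k$ be the restriction of $\mathbf p$ to $N_k$, and let $\mathbf Y^k(\cdot)$ be the map of Lemma 5.1 for $H^k$. For $i\in N_k$, put $X_i(\mathbf p)=f_i(z_i(\mathbf p))^{\nu_k}$. With the convention $1/\nu_0=0$, define
$$P_j(\mathbf p)=1-\sum_{l>j}\sum_{i\in N_l}p_i,\qquad s_k(\mathbf p)=\prod_{j=0}^{k-1}P_j(\mathbf p)^{\nu_k(1/\nu_{j+1}-1/\nu_j)}.$$
If all the $\nu_k$ equal one, then $s_k=p_0$.

**Lemma 5.2.** *Under Assumptions 2.2 and 2.3, each $s_k$ is concave on $\Delta$. For $i\in N_k$,*
$$p_i=s_kX_iH_i^k(\mathbf X^k),\qquad X_i(\mathbf p)=\frac{Y_i^k(\mathbf p^k)}{s_k(\mathbf p)}.\tag{5.1}$$
*Moreover, $X_i(t\mathbf p)\le tX_i(\mathbf p)$ for $0<t\le1$.*

*Proof.* Let $\tilde P_k=\partial\ln G/\partial\ln G^{(k)}$, so that $\tilde P_K=1$. Since $p_i=\partial\ln G/\partial\ln y_i$, the chain rule gives
$$\tilde P_{k-1}=\tilde P_k\Big(\frac{G^{(k-1)}}{G^{(k)}}\Big)^{\nu_k},\qquad p_i=\frac{\tilde P_k}{(G^{(k)})^{\nu_k}}X_iH_i^k(\mathbf X^k).$$
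Summing over $N_k$ gives $\sum_{i\in N_k}p_i=\tilde P_k-\tilde P_{k-1}$, so $\tilde P_k=P_k$.

Because $G^{(0)}=1$, we obtain $\ln G^{(k)}=\sum_{j=1}^k\nu_j^{-1}\ln(P_j/P_{j-1})$. Collecting terms shows that $P_k/(G^{(k)})^{\nu_k}=s_k$. This proves the first identity in (5.1), and Lemma 5.1 gives the second.

The exponents in $s_k$ are nonnegative and sum to one. Thus $s_k$ is a weighted geometric mean of positive affine functions, and is concave. Finally, $P_j(t\mathbf p)\ge P_j(\mathbf p)$, so $s_k(t\mathbf p)\ge s_k(\mathbf p)$. The last claim follows from the homogeneity of $\mathbf Y^k$. ∎

## 6 Almost-Concavity of the Profit

### 6.1 A Concave Upper Bound

Let $\tau=\ln\kappa/(\kappa-1)$, with $\tau=1$ if $\kappa=1$. Set
$$\rho=\rho(\kappa)=\tau e^{1-\tau},\qquad \sigma(\kappa)=\ln(1/\rho)=\tau-1-\ln\tau.$$
Since $(\kappa-1)\tau=\ln\kappa$, the log-concave function $ae^{1-a}$ equals $\rho$ at both $a=\tau$ and $a=\kappa\tau$. Therefore
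$$ae^{1-a}\ge\rho\qquad\text{for all }a\in[\tau,\kappa\tau].\tag{6.1}$$

For $i\in N_k$, let $g_i$ be the inverse function of $f_i^{\nu_k}$, so that $z_i=g_i(X_i)$. Let $h_i$ be the least concave majorant of $X\mapsto Xg_i(X)$ on $(0,\infty)$.

**Lemma 6.1.** *Under Assumption 2.3, for $i\in N_k$ and all $X,X'>0$,*
$$h_i(X')\le X'g_i(\rho X)+\frac{\tau}{\nu_k\beta_k}(X-X').$$

*Proof.* Put $x=X/X'$. By Assumption 2.3, there is a $b\in[\beta_k,\kappa\beta_k]$ with
$$g_i(X')-g_i(\rho X)=\frac{\ln(\rho x)}{\nu_kb}.$$
Take $a=\tau b/\beta_k$. By (6.1),
$$\ln(\rho x)\le\ln(ax)+1-a\le a(x-1).$$
Hence $g_i(X')\le g_i(\rho X)+\tau(x-1)/(\nu_k\beta_k)$. Multiplying by $X'$ proves the claim with $X'g_i(X')$ in place of $h_i(X')$. For fixed $X$ the right-hand side is affine in $X'$, so it also bounds $h_i$. ∎

Define
$$\Psi_k(\mathbf q,s)=\sup\Big\{\sum_{i\in N_k}w_i\,h_i\Big(\frac{q_i}{w_i}\Big):\ \mathbf w>\mathbf 0,\ \mathbf w\in s\,\mathcal U(H^k)\Big\},\qquad \Pi^+(\mathbf p)=\sum_{k=1}^K\Psi_k\big(\mathbf p^k,s_k(\mathbf p)\big).$$

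**Theorem 6.2.** *Under Assumptions 2.2 and 2.3, $\Pi^+$ is finite and concave on $\Delta$. For all $\mathbf p\in\Delta$,*
$$\Pi(\mathbf p)\le\Pi^+(\mathbf p)\le\Pi(\mathbf p)+\sigma(\kappa)\sum_k\sum_{i\in N_k}\frac{p_i}{\nu_k\beta_k},\tag{6.2}$$
$$\Pi(t\mathbf p)\ge t\,\Pi^+(\mathbf p)\qquad\text{for }0<t\le\rho(\kappa).\tag{6.3}$$
*With linear utilities, $\beta_k$ may be replaced by $b_i$ in (6.2).*

*In particular, suppose that $\mathbf 0\in\mathcal P$ and that $\mathbf p$ maximizes $\Pi^+$ over $\mathcal P\cap\Delta$ to within $\epsilon$. Then $\rho\mathbf p$ is feasible and $\Pi(\rho\mathbf p)\ge\rho\,\Pi^*-\epsilon$.*

*Proof.* The function $\Psi_k$ is finite, because each $h_i$ has an affine majorant and $\mathcal U(H^k)$ is bounded. Each term $w_ih_i(q_i/w_i)$ is the perspective of a concave function, so it is jointly concave. The constraint on $(\mathbf w,s)$ consists of the linear inequalities $\mathbf w^\top\mathbf Y\le sH^k(\mathbf Y)$, which loosen as $s$ grows.

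Hence $\Psi_k$ is jointly concave and is nondecreasing in $s$. Since $s_k$ is concave, so is $\Pi^+$.

Fix $\mathbf p$ and a block $k$. The vector $\mathbf w=s_k\nabla H^k(\mathbf X^k)$ is feasible by Lemma 5.1, and $p_i/w_i=X_i$ by (5.1). Its value is at least $\sum_{i\in N_k}p_ig_i(X_i)$. This proves $\Pi\le\Pi^+$.

Now take any feasible $\mathbf w$. Lemma 6.1, with $X=X_i$ and $X'=p_i/w_i$, gives
$$\sum_{i\in N_k}w_ih_i\Big(\frac{p_i}{w_i}\Big)\le\sum_{i\in N_k}p_ig_i(\rho X_i)+\frac{\tau}{\nu_k\beta_k}\Big(\mathbf w^\top\mathbf X^k-\sum_{i\in N_k}p_i\Big).\tag{6.4}$$
By feasibility, (5.1) and Euler's theorem,
$$\mathbf w^\top\mathbf X^k\le s_kH^k(\mathbf X^k)=\sum_{i\in N_k}p_i.$$
The last term of (6.4) is thus nonpositive, and
$$\Pi^+(\mathbf p)\le\sum_{i=1}^np_i\,g_i\big(\rho X_i(\mathbf p)\big).\tag{6.5}$$

Assumption 2.3 gives $g_i(\rho X_i)-g_i(X_i)\le\sigma(\kappa)/(\nu_k\beta_k)$. With linear utilities, the difference equals $\sigma(\kappa)/(\nu_kb_i)$. This proves (6.2).

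For $t\le\rho$, Lemma 5.2 gives $X_i(t\mathbf p)\le\rho X_i(\mathbf p)$. Because $g_i$ is decreasing, (6.5) implies
$$\Pi(t\mathbf p)=t\sum_ip_ig_i\big(X_i(t\mathbf p)\big)\ge t\,\Pi^+(\mathbf p).$$
The final statement follows because $\mathcal P$ is convex and $\sup_{\mathcal P\cap\Delta}\Pi^+\ge\Pi^*$. ∎

The bound equals the profit when $\kappa=1$. It also does so when $G=\sum_{i=0}^ny_i$ and each $Xg_i(X)$ is concave, which is the condition of [11, Theorem 2.4]. In that case $\mathcal U(H^1)$ is the unit cube, and $w_i=p_0$ is optimal.

### 6.2 Explicit Expressions for Linear Utilities

With linear utilities, we write $r_i=p_i/b_i$ throughout.

**Proposition 6.3.** *For a block GEV model with linear utilities,*
$$\Pi^+(\mathbf p)=\sum_k\sum_{i\in N_k}r_i\Big(d_i-\frac1{\nu_k}\ln\frac{b_i\,Y_i^k(\mathbf r^k)}{s_k(\mathbf p)}\Big).\tag{6.6}$$

*Proof.* The function $Xg_i(X)=X(d_i-\nu_k^{-1}\ln X)/b_i$ is concave, so it equals $h_i$. Writing $\mathbf w=s_k\mathbf u$, we must maximize $\sum_ir_i\ln u_i$ over $\mathcal U(H^k)$. Let $\mathbf Y=\mathbf Y^k(\mathbf r^k)$. Every feasible $\mathbf u>\mathbf 0$ satisfies
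$$\sum_ir_i\ln\frac{u_iY_i}{r_i}\le\sum_i(u_iY_i-r_i)\le H^k(\mathbf Y)-\sum_ir_i=0.$$
Equality holds at $u_i=H_i^k(\mathbf Y)=r_i/Y_i$. Substituting this maximizer gives (6.6). ∎

For the unconstrained problem in Example 2.4, one scalar equation suffices. When $\kappa=1$, the rule below is the constant markup of [21].

**Proposition 6.4.** *Let $G=y_0+H$, with linear utilities, $b_i\in[\beta,\kappa\beta]$ and no constraints. Put $m_i(\lambda)=e^{d_i-b_i\lambda-1}/b_i$, and let $\lambda>0$ be the unique solution of $\lambda=\rho H(\mathbf m(\lambda))$. Then the prices*
$$z_i=\lambda+\frac{\tau+\ln(b_i/\beta)}{b_i}$$
*earn at least $\lambda$, and $\lambda\ge\rho\,\Pi^*$.*

*Proof.* The solution exists and is unique because $H(\mathbf m(\lambda))$ is positive, continuous and decreasing. For any prices, Euler's theorem gives
$$(1+H(\mathbf y))(\Pi-\lambda)=\sum_i(z_i-\lambda)y_iH_i(\mathbf y)-\lambda.$$
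We always have $(z_i-\lambda)y_i\le m_i$. By Lemma 5.1, the sum is then at most $H(\mathbf m)=\lambda/\rho$. Hence $\Pi^*\le\lambda/\rho$.

At the stated prices, $\mathbf y=\beta e^{1-\tau}\mathbf m$, so $\nabla H(\mathbf y)=\nabla H(\mathbf m)$. The number $a_i=\tau+\ln(b_i/\beta)$ lies in $[\tau,\kappa\tau]$. Thus $(z_i-\lambda)y_i=a_ie^{1-a_i}m_i\ge\rho m_i$ by (6.1). The sum is at least $\rho H(\mathbf m)=\lambda$, so $\Pi\ge\lambda$. ∎

### 6.3 A Cross-Nested Outside Alternative

The same argument gives an additive bound for every GEV model. Like Theorem 4.16 of [11], it has one error term for unequal sensitivities and one for the no-purchase alternative. Here both terms are explicit.

**Proposition 6.5.** *Let $G$ be any generating function, and let the inequalities of Assumption 2.3 hold for all products with a common $\beta$. Put $s(\mathbf p)=1/G(\mathbf y(\mathbf p))$, and let $\hat s\ge s$ be concave on $\Delta$. Then there is a concave function $\hat\Pi$ with*
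$$0\le\hat\Pi(\mathbf p)-\Pi(\mathbf p)\le\frac{\sigma(\kappa)}{\beta}(1-p_0)+\frac\tau\beta\Big(\frac{\hat s(\mathbf p)}{s(\mathbf p)}-1\Big).$$

*Proof.* Define $g_i$ and $h_i$ with $\nu_k=1$. Let $\hat\Pi(\mathbf p)$ be the supremum of $\sum_iw_ih_i(p_i/w_i)$ over $\mathbf w>\mathbf 0$ with $(p_0,\mathbf w)\in\hat s(\mathbf p)\,\mathcal U(G)$. The feasible pairs $(\mathbf p,\mathbf w)$ form a convex set, so $\hat\Pi$ is concave.

The choice $(p_0,\mathbf w)=s\nabla G(\mathbf y)$ shows that $\hat\Pi\ge\Pi$. Every feasible $\mathbf w$ satisfies $p_0+\sum_{i\ge1}w_iy_i\le\hat s/s$. Inserting this in (6.4), with $X_i=y_i$, gives the upper bound. ∎

The constant $\hat s=1/G(\mathbf e_0)$ is always admissible. If $G_0\ge\eta G(\mathbf e_0)$ everywhere for some $\eta>0$, we may instead take $\hat s=p_0/(\eta G(\mathbf e_0))$. Since $s=p_0/G_0$, this gives $\hat s/s\le1/\eta$.

The second term cannot be dropped. Take one product with $y_1=e^{-z}$, so that $\kappa=1$, and let
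$$G=(y_0^\mu+y_1^\mu)^{1/\mu}+(y_0^\mu+(y_1/2)^\mu)^{1/\mu}.$$
As $\mu\to\infty$, the demand tends to $0$ for $y_1<1$, to $y_1/(1+y_1)$ for $1<y_1<2$, and to $1$ for $y_1>2$. Hence $\Pi(p)$ tends to $-p\ln\operatorname{median}\{1,\,p/(1-p),\,2\}$. The slope of this limit jumps up by $3$ at $p=2/3$, so $\Pi$ is not concave for large $\mu$.

## 7 The Nested Logit Model with Bounded Scale Parameters

Fix $\kappa,\mu>1$ and let $\gamma=1/\mu$. On $[0,1]$, define
$$\phi(\theta)=\gamma\big[\theta\ln\theta+(1-\theta)\ln(1-\theta)\big]+(1-\gamma)\ln\big(1+(\kappa-1)\theta\big).$$
Let $\check\phi$ be its greatest convex minorant, and set
$$\sigma(\kappa,\mu)=\max_{\theta\in[0,1]}\big(\phi(\theta)-\check\phi(\theta)\big),\qquad \rho(\kappa,\mu)=e^{-\sigma(\kappa,\mu)}.$$

**Lemma 7.1.** *We have $\sigma(\kappa,\mu)>0$ if and only if $\mu>\big(\frac{\kappa+1}{\kappa-1}\big)^2$. Moreover, $\sigma(\kappa,\mu)\to\sigma(\kappa)$ as $\mu\to\infty$.*

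*Proof.* We compute
$$\phi''(\theta)=\frac{\gamma}{\theta(1-\theta)}-\frac{(1-\gamma)(\kappa-1)^2}{(1-\theta+\kappa\theta)^2}.\tag{7.1}$$
The minimum of $(1-\theta+\kappa\theta)^2/(\theta(1-\theta))$ on $(0,1)$ is $4\kappa$. So $\phi$ is convex exactly when $4\kappa\gamma\ge(1-\gamma)(\kappa-1)^2$, which rearranges to $\mu\le\big(\frac{\kappa+1}{\kappa-1}\big)^2$.

As $\mu\to\infty$, $\phi$ converges uniformly to the concave function $\ln(1+(\kappa-1)\theta)$. Hence $\check\phi$ converges uniformly to the chord $\theta\ln\kappa$. The difference of the limits is largest where $1+(\kappa-1)\theta=1/\tau$, and there it equals $\tau-1-\ln\tau$. ∎

**Theorem 7.2.** *Consider an NL model of any depth with scales at most $\mu$, linear utilities and sensitivity ratio $\kappa$. The function $\Pi^\sharp$ defined in (7.4) below is concave on $\Delta$, and*
$$\Pi(\mathbf p)\le\Pi^\sharp(\mathbf p)\le\Pi(\mathbf p)+\sigma(\kappa,\mu)\sum_k\sum_{i\in N_k}\frac{r_i}{\nu_k},$$
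$$\Pi(t\mathbf p)\ge t\,\Pi^\sharp(\mathbf p)\qquad\text{for }0<t\le\rho(\kappa,\mu).$$

*Proof.* We first invert one block. Let $m_v\in[1,\mu]$ be the scales of $H^k$, and let $T_v$ be its node values at $\mathbf Y^k(\mathbf p^k)$. Identify a node with its set of leaves, and put $Q_v=\sum_{i\in v}p_i$.

By the chain rule, $Q_v=T_v$ at the root of the block, and $Q_w/Q_v=(T_w/T_v)^{m_v}$ for each child $w$ of $v$. Summing logarithms along the path to leaf $i$ gives
$$\ln Y_i^k(\mathbf p^k)=\sum_{v\ni i}\alpha_v\ln Q_v,\qquad \alpha_v=\frac1{m_{\mathrm{parent}(v)}}-\frac1{m_v}.$$
Here $m_{\mathrm{parent}(v)}=1$ at the root of the block, and $1/m_v=0$ at a leaf. The $\alpha_v$ are nonnegative, sum to one along each path, and are at least $\gamma$ at the leaves.

Put $c_v=\alpha_v/(1-\gamma)$ at internal nodes and $c_v=(\alpha_v-\gamma)/(1-\gamma)$ at leaves. Then $c_v\ge0$ and $\sum_{v\ni i}c_v=1$. By (5.1),
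$$\Pi(\mathbf p)=\sum_id_ir_i-\sum_k\sum_{v\text{ in block }k}\frac{c_v}{\nu_k}F_v(\mathbf p),\qquad F_v=\sum_{i\in v}r_i\big[\gamma\ln p_i+(1-\gamma)\ln Q_v-\ln s_k\big].\tag{7.2}$$

We next isolate the nonconvex part of $F_v$. Write $b_i=\beta_k(1+(\kappa-1)a_i)$ with $a_i\in[0,1]$, and set
$$R_v=\sum_{i\in v}r_i,\qquad \theta_v=\frac1{R_v}\sum_{i\in v}a_ir_i.$$
Then $Q_v=\beta_kR_v(1+(\kappa-1)\theta_v)$. Omitting terms with zero coefficient, define
$$\chi_v=\sum_{i\in v}a_ir_i\ln\frac{r_i}{\theta_vR_v}+\sum_{i\in v}(1-a_i)r_i\ln\frac{r_i}{(1-\theta_v)R_v}.$$
Expanding the logarithms gives
$$\sum_{i\in v}r_i\ln r_i=\chi_v+R_v\ln R_v+R_v\big[\theta_v\ln\theta_v+(1-\theta_v)\ln(1-\theta_v)\big].$$
Substituting this and $p_i=b_ir_i$ into $F_v$, we obtain
$$F_v=\sum_{i\in v}r_i\big[\gamma\ln b_i+(1-\gamma)\ln\beta_k\big]+\gamma\chi_v+R_v\ln\frac{R_v}{s_k}+R_v\phi(\theta_v).\tag{7.3}$$

The first term is linear in $\mathbf p$, as are $R_v$, $\theta_vR_v$ and $(1-\theta_v)R_v$. The function $x\ln(x/s)$ is jointly convex and is decreasing in $s$. Since $s_k$ is concave, the second and third terms of (7.3) are convex. The perspective $R_v\check\phi(\theta_v)$ is convex as well. Therefore
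$$\Pi^\sharp(\mathbf p)\triangleq\Pi(\mathbf p)+\sum_k\sum_{v\text{ in block }k}\frac{c_v}{\nu_k}R_v\big(\phi(\theta_v)-\check\phi(\theta_v)\big)\tag{7.4}$$
is concave.

Within block $k$ we have $\sum_vc_vR_v=\sum_{i\in N_k}r_i$, which gives the additive bound. Finally, Lemma 5.2 gives $z_i(t\mathbf p)\ge z_i(\mathbf p)+\ln(1/t)/(\nu_kb_i)$. For $t\le\rho(\kappa,\mu)$, the additive bound then yields
$$\Pi(t\mathbf p)\ge t\Big(\Pi(\mathbf p)+\sigma(\kappa,\mu)\sum_k\sum_{i\in N_k}\frac{r_i}{\nu_k}\Big)\ge t\,\Pi^\sharp(\mathbf p).\qquad∎$$

### 7.1 Nests with Two Products

The worst cases occur in a small family. A *two-product NL model* has
$$G=y_0+\sum_m(y_{m1}^\mu+y_{m2}^\mu)^{1/\mu},\qquad b_{m1}=1,\qquad b_{m2}=\kappa.$$
We specify the quality parameters of nest $m$ through an affine function $\ell_m$, by setting $d_{m1}=\ell_m(0)$ and $d_{m2}=\ell_m(1)+\gamma\ln\kappa$.

In this model $R_m=r_{m1}+r_{m2}$, $\theta_m=r_{m2}/R_m$, $\chi_m=0$ and $s_m=p_0$. The weight $c_v$ is one at the nests and zero at the leaves. Equations (7.2) and (7.3) become
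$$\Pi(\mathbf p)=\sum_mR_m\Big[\ell_m(\theta_m)-\phi(\theta_m)-\ln\frac{R_m}{p_0}\Big].\tag{7.5}$$

Suppose that $\sigma(\kappa,\mu)>0$, and let $\theta^*$ maximize $\phi-\check\phi$. The supporting line $\ell^*$ of $\check\phi$ at $\theta^*$ lies below $\phi$ and touches it at two points $\theta^-<\theta^*<\theta^+$. Both points lie in $(0,1)$, because $\phi'$ tends to $-\infty$ at $0$ and to $+\infty$ at $1$.

**Proposition 7.3.** *Suppose that $\sigma(\kappa,\mu)>0$, and consider two-product NL models with a single nest.*

*(i) No concave majorant of $\Pi$ satisfies the additive bound of Theorem 7.2 with a smaller constant.*

*(ii) For suitable quality parameters, $\Pi$ is not quasi-concave and has at least two global maximizers on $\Delta$.*

*Proof.* (i) Fix a small $R>0$. Then $\mathbf p$ is affine in $\theta$. By (7.5), $\Pi$ equals $-R\phi(\theta)$ plus an affine function of $\theta$ plus $R\ln p_0$, and the last term is $O(R^2)$. Apply concavity of the majorant between $\theta^-$ and $\theta^+$. At $\theta^*$, it must exceed $\Pi$ by at least $\sigma(\kappa,\mu)R-O(R^2)$. Now let $R\to0$.

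(ii) Take $\ell_1(\theta)=\ell^*(\theta)+2+(\kappa-1)\theta$. Since $R(1+(\kappa-1)\theta)=1-p_0$,
$$\Pi=1-p_0+R\Big(1-\ln\frac R{p_0}\Big)-R\big(\phi(\theta)-\ell^*(\theta)\big)\le1.$$
Here we used $x(1-\ln x)\le1$. Equality holds exactly when $R=p_0$ and $\phi(\theta)=\ell^*(\theta)$.

For each $\theta\in(0,1)$, the condition $R=p_0$ determines one point of $\Delta$. The points for $\theta^-$ and $\theta^+$ are both optimal. The segment joining them contains a point with $\theta=\theta^*$, which is not. ∎

By Lemma 7.1, part (i) shows that the constant $\sigma(\kappa)$ for linear utilities in Theorem 6.2 is also sharp.

Part (ii) applies, for example, with $\kappa=3/2$ and $\mu>25$. After a change of price unit, it contradicts the concavity and uniqueness asserted in Theorem 3.5 and Corollary 3.6 of [11]. The proof there treats a nonsymmetric inverse M-matrix as positive definite. This step is invalid: the matrix $\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$ is an inverse M-matrix, and its quadratic form is negative at $(1,-1)$.

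## 8 Solving the Pricing Problem

For a convex body with known inscribed and circumscribed balls, weak linear optimization is solvable in polynomial time from a weak membership oracle [9, Section 4.3]. We use the following standard consequence, obtained by applying this result to a hypograph.

*Let a concave function on a rational polytope be bounded in absolute value by a known $B$. Suppose it can be evaluated at rational points, to any accuracy, in polynomial time. Then a point of the polytope within $\epsilon$ of the maximum value can be found in time polynomial in the input length, $\ln B$ and $\ln(1/\epsilon)$.*

Call a generating function $H$ *efficiently computable* if it can be evaluated in this sense and $|\ln H(\mathbf e_i)|$ is polynomially bounded in the input length. NL functions with rational scales have this property.

**Theorem 8.1.** *Fix rational $\kappa,\mu>1$. Consider a block GEV model with linear utilities, rational parameters, sensitivity ratio $\kappa$ and efficiently computable $H^k$. Let $\mathcal P$ be a rational polyhedron that meets $\Delta$. In time polynomial in the input length and $\ln(1/\epsilon)$, one can find*

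*(i) a feasible $\mathbf p$ with $\Pi(\mathbf p)\ge\Pi^*-\sigma(\kappa)\bar R-\epsilon$, and*

*(ii) if $\mathbf 0\in\mathcal P$, a feasible $\mathbf p$ with $\Pi(\mathbf p)\ge\rho(\kappa)\Pi^*-\epsilon$.*

*For NL models with scales at most $\mu$, the same holds with $\sigma(\kappa,\mu)$ and $\rho(\kappa,\mu)$.*

*Proof.* We first evaluate the upper bounds. By Lemma 5.1,
$$\sum_{i\in N_k}r_i\ln Y_i^k(\mathbf r^k)=\sum_{i\in N_k}r_i-\min_{\mathbf Y>\mathbf 0}\Big\{H^k(\mathbf Y)-\sum_{i\in N_k}r_i\ln Y_i\Big\},$$
and the minimizer lies in an explicit box. So (6.6) can be evaluated in polynomial time.

For $\Pi^\sharp$ we need only evaluate $\check\phi$. The sign of (7.1) is that of a quadratic which is positive at $0$ and $1$. Hence either $\phi$ is convex, or it is convex on two end intervals and concave between them. In the second case, $\check\phi$ differs from $\phi$ only along the common tangent of the two convex pieces. This tangent is found by bisection on its slope.

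Let $\Phi$ denote $\Pi^+$ or $\Pi^\sharp$. In the definition of $\Pi^+$ we have $w_i\le H^k(\mathbf e_i)$, so
$$\Pi^+(\mathbf p)\le\sum_k\sum_{i\in N_k}r_i\Big(d_i+\frac1{\nu_k}\ln\frac{H^k(\mathbf e_i)}{p_i}\Big).$$
Together with Theorem 7.2, this bounds $\Phi$ above on $\Delta$ by a number $B_0$ of polynomial encoding length.

Find a rational $\mathbf p^\circ\in\mathcal P\cap\Delta$ by linear programming. For $\delta\in(0,1)$, let
$$\mathcal P_\delta=(1-\delta)(\mathcal P\cap\bar\Delta)+\delta\mathbf p^\circ\subset\mathcal P\cap\Delta.$$
By concavity, restricting to $\mathcal P_\delta$ lowers the supremum of $\Phi$ by at most $\delta(B_0-\Phi(\mathbf p^\circ))$. Choose $\delta$ so that this is at most $\epsilon/4$.

On $\mathcal P_\delta$ we have $p_i\ge\delta p_i^\circ$ for $i=0,\dots,n$, and $p_0\le s_k\le1$. By Lemma 5.1, $|\Phi|$ has a bound of polynomial encoding length there. We can therefore find a feasible $\mathbf p$ with $\Phi(\mathbf p)\ge\Pi^*-\epsilon/2$.

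The additive bounds in Theorems 6.2 and 7.2 give (i). For (ii), return $t\mathbf p$, where $t\le\rho$ is rational and $(\rho-t)|\Pi^*|\le\epsilon/2$. Such a $t$ can be computed because $\Pi(\mathbf p^\circ)\le\Pi^*\le B_0$. ∎

The prices are recovered from the demands by (5.1).

## 9 Hardness of the Pricing Problem

We reduce from Label Cover. An instance is a bipartite graph $(V,V',E)$ without isolated vertices, with a map $\pi_e:[L]\to[L]$ for each edge. A labeling $(j_v)$ satisfies the edge $e=(v,u)\in V\times V'$ if $\pi_e(j_v)=j_u$.

The PCP theorem [1] and parallel repetition [19] give the following. *For each $\eta>0$ there is an $L$ such that it is NP-hard to distinguish instances in which some labeling satisfies every edge (yes-instances) from those in which no labeling satisfies more than a fraction $\eta$ of the edges (no-instances).*

**Theorem 9.1.** *Fix rational $\kappa,\mu>1$ with $\sigma=\sigma(\kappa,\mu)>0$, and fix $\epsilon>0$. For two-product NL models with rational data, it is NP-hard to find*

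*(i) a feasible $\mathbf p$ with $\Pi(\mathbf p)\ge(\rho(\kappa,\mu)+\epsilon)\Pi^*$, when the constraints have the form $\mathbf A\mathbf p\le\mathbf 0$;*

*(ii) a feasible $\mathbf p$ with $\Pi(\mathbf p)\ge\Pi^*-(\sigma-\epsilon)\bar R$, when the constraints have the form $\mathbf A\mathbf p\le\mathbf u$ with $\mathbf A\ge\mathbf 0$ and $\mathbf u>\mathbf 0$.*

*If no bound is placed on $\mu$, both statements hold with $\rho(\kappa)$ and $\sigma(\kappa)$.*

*Proof.* Let $\delta>0$ be a small constant. Approximating $\theta^-$, $\theta^+$ and $\theta^*$ from Section 7.1, we can choose rationals $0<\theta_0<\theta_1<1$ and $\omega\in(0,1)$ with the following property. If $\ell$ is the affine function that agrees with $\phi$ at $\theta_0$ and $\theta_1$, then
$$\psi(x)\triangleq(\phi-\ell)\big(\theta_0+x(\theta_1-\theta_0)\big)$$
satisfies $\psi(\omega)\ge\sigma-\delta$.

We have $\psi(0)=\psi(1)=0$, and $\psi$ is Lipschitz on $[0,1]$ with some constant $C$. Choose $\eta$ with $C\sqrt\eta/2\le\delta$, and take a Label Cover instance with this $\eta$.

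*The pricing instance.* Create a nest $m=(v,S)$ for each $v\in V$ and $S\subseteq[L]$. Give it the weight
$$W_m=\frac{\deg v}{|E|}\,\omega^{|S|}(1-\omega)^{L-|S|}.$$
The weights sum to one. The number of nests is polynomial, since $L$ is a constant.

Let $R=\sum_mR_m=\sum_ip_i/b_i$, and define $x_m$ by $\theta_m=\theta_0+x_m(\theta_1-\theta_0)$. We impose $R_m=W_mR$ for all $m$, together with
$$x_{v,\{j\}}\ge0,\qquad x_{v,S}=\sum_{j\in S}x_{v,\{j\}},\qquad x_{v,[L]}=1,\tag{9.1}$$
$$x_{v,\pi_e^{-1}(j)}=x_{v',\pi_{e'}^{-1}(j)}\qquad\text{for all } j \text{ and all edges } e=(v,u),\ e'=(v',u).\tag{9.2}$$

Given $R_m=W_mR$, the quantity
$$Rx_m=\frac{r_{m2}/W_m-\theta_0R}{\theta_1-\theta_0}$$
is linear in $\mathbf p$. After multiplying (9.1) and (9.2) by $R$, we therefore obtain a rational cone $\mathcal P=\{\mathbf p\ge\mathbf 0:\mathbf A\mathbf p\le\mathbf 0\}$. Its nonzero points have every $x_m\in[0,1]$, so they are strictly positive.

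Let $\ell_m=\ell+\ln W_m+D$, where the rational number $D$ is chosen below. Round the remaining part of each quality parameter to a rational within $\delta$. By (7.5), on $\mathcal P\cap\Delta$,
$$\Big|\,\Pi-R\Big(D-\ln\frac R{p_0}-\mathcal E\Big)\Big|\le\delta R,\qquad \mathcal E\triangleq\sum_mW_m\psi(x_m).\tag{9.3}$$
Note also that $1-\kappa R\le p_0\le1$.

*Yes-instances.* Take a labeling that satisfies every edge. Let $x_{v,S}=1$ if $j_v\in S$, and $x_{v,S}=0$ otherwise. For every $R>0$, this defines a point of $\mathcal P$ with $\mathcal E=0$.

In particular, if linear programming shows that $\mathcal P=\{\mathbf 0\}$, we may answer "no". We assume from now on that $\mathcal P\ne\{\mathbf 0\}$.

*No-instances.* Take any nonzero point of $\mathcal P$. By (9.1), the numbers $x_{v,\{j\}}$ form a probability distribution on labels for each $v\in V$. By (9.2), its image under $\pi_e$ is the same for all edges $e$ at a given $u\in V'$.

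Label all vertices independently from these distributions. An edge $e=(v,u)$ is satisfied with probability
$$\sum_jx_{v,\{j\}}\;x_{v,\pi_e^{-1}(\pi_e(j))}\ge\sum_jx_{v,\{j\}}^2.$$
Averaging over the edges gives
$$\sum_v\frac{\deg v}{|E|}\sum_jx_{v,\{j\}}^2\le\eta.$$

If $S$ contains each label independently with probability $\omega$, then $x_{v,S}$ has mean $\omega$ and variance $\omega(1-\omega)\sum_jx_{v,\{j\}}^2$. Hence $\sum_mW_m(x_m-\omega)^2\le\eta/4$. By the Cauchy–Schwarz inequality,
$$\mathcal E\ge\psi(\omega)-C\sum_mW_m|x_m-\omega|\ge\sigma-2\delta.\tag{9.4}$$

*Proof of (i).* Choose a constant integer $D$ with $1-\kappa e^{D-1}\ge e^{-\delta}$. In a yes-instance, taking $R=e^{D-1}$ in (9.3) gives
$$\Pi^*\ge(1-2\delta)e^{D-1}.$$
In a no-instance, (9.3) and (9.4) give
$$\Pi^*\le\max_{R>0}R(D-\ln R-\sigma+3\delta)=e^{D-1}e^{-\sigma+3\delta}.$$
For small $\delta$ we have $(e^{-\sigma}+\epsilon)(1-2\delta)>e^{-\sigma+3\delta}$. The profit of a point as in (i) then distinguishes the two cases. The gap is a positive constant, so a sufficiently small additive error does not affect the conclusion.

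*Proof of (ii).* Fix a rational $R_0>0$ with $1-\kappa R_0\ge e^{-\delta}$. Let $M=\kappa\max_{j,i}|A_{ji}|$, and define
$$\mathcal P'=\{\mathbf p\ge\mathbf 0:\ R(\mathbf p)\le R_0,\ \ (\mathbf A\mathbf p)_j+MR(\mathbf p)\le MR_0\ \text{ for all }j\}.$$
All coefficients are nonnegative. The face $\mathcal F$ of $\mathcal P'$ on which $R=R_0$ equals $\{\mathbf p\in\mathcal P:R=R_0\}$. It is a nonempty subset of $\Delta$, so $\bar R=R_0$.

We show that a large $D$ forces the optimum onto $\mathcal F$. Write $\Pi=DR+\Pi_0$, where $\Pi_0$ does not depend on $D$. All coordinates of points of $\mathcal F$ are at least
$$c=R_0\min\{\theta_0,1-\theta_1\}\min_mW_m.$$
From (7.2) we can compute a $B$ of polynomial encoding length with two properties. First, $|\Pi_0|\le B$ on $\mathcal P'\cap\Delta$. Second, $\|\nabla\Pi_0\|_\infty\le B$ at the points of $\mathcal P'$ whose coordinates are all at least $c/2$. By Cramer's rule, we can also compute a $\xi>0$ of polynomial encoding length such that $R\le R_0-\xi$ at every vertex of $\mathcal P'$ outside $\mathcal F$.

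Any $\mathbf p\in\mathcal P'\cap\Delta$ can be written as $(1-\alpha)\mathbf p'+\alpha\mathbf p''$, with $\mathbf p'\in\mathcal F$, $\mathbf p''\in\mathcal P'$ and $R(\mathbf p'')\le R_0-\xi$. Then
$$\Pi_0(\mathbf p)\le\Pi_0(\mathbf p')+4B\alpha.$$
For $\alpha\le1/2$, this follows from the gradient bound and $\|\mathbf p-\mathbf p'\|_1\le2\alpha$. For $\alpha>1/2$, it follows from $|\Pi_0|\le B$.

Take $D=4B/\xi$. Since $R(\mathbf p)\le R_0-\alpha\xi$, we get $\Pi(\mathbf p)\le\Pi(\mathbf p')$. So the optimum over $\mathcal P'$ is attained on $\mathcal F$.

By (9.3) and (9.4), a yes-instance has $\Pi^*\ge R_0(D-\ln R_0-2\delta)$, and a no-instance has $\Pi^*\le R_0(D-\ln R_0-\sigma+3\delta)$. The gap is $(\sigma-5\delta)\bar R$, which proves (ii) when $5\delta<\epsilon$.

The last statement of the theorem follows from Lemma 7.1 by fixing a sufficiently large $\mu$. ∎

## 10 Conclusions

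We have bounded the distance from the block GEV profit to a concave function, for every ratio $\kappa$ between price sensitivities. For linear utilities, efficiently computable models and linear demand constraints that admit zero demand, the resulting fraction $\rho(\kappa)$ is the best constant attainable in polynomial time unless P = NP. For NL models with scales at most $\mu$, the corresponding constant is $\rho(\kappa,\mu)$.

Three questions are not settled here.

1. The multiplicative hardness result uses constraints with coefficients of both signs. For capacity constraints alone we have determined only the additive constant, and for unconstrained problems we prove no hardness.
2. We have not determined the dependence on the scale parameters for cross-nested models.
3. When the no-purchase alternative is itself cross-nested, we have only the additive bound of Proposition 6.5.

Our guarantees also require the constraints to be convex in the demands, as they are in network revenue management [8]. General constraints on prices need not have this form.
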